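# Exact Fisher–Rao Particle Flow for Arbitrary Priors and Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Cortés and Atanasov proved that the transient density of the log-homotopy particle flow solves the Fisher–Rao gradient flow after a change of time. They showed that their particles follow this density exactly in linear Gaussian models, where they recover the Exact Daum and Huang flow. We remove the linear Gaussian restriction. For every smooth positive prior and likelihood, we give an explicit particle dynamics function whose particles are distributed exactly according to the Fisher–Rao gradient flow and converge almost surely to posterior samples. No moment condition or Poincaré inequality is needed, and the Exact Daum and Huang flow is a special case. We also determine how far the particles must travel. For a standard Gaussian prior in dimension $n$ and a posterior within Kullback–Leibler divergence $K$ of it, the worst-case expected distance has order $\sqrt K+\sqrt n\,K+K^{3/2}$. For log-concave likelihoods and $n\ge2$, the order is $\sqrt K+\sqrt n\,K$. Our flow attains both rates. For $K\ge1$, we obtain matching bounds for every prior with a finite mean.

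**Keywords:** Particle Flow, Fisher–Rao Gradient Flow, Liouville Equation, Bayesian Inference, Wasserstein Length

## 1. Introduction

This paper turns the Fisher–Rao gradient flow of variational inference into an exact motion of particles. Given a prior $p(x)$ and a likelihood $p(z|x)$, the log-homotopy particle flow seeks to move prior samples so that, at pseudo-time $\lambda\in[0,1]$, their density is proportional to $p(z|x)^\lambda p(x)$. This is called the transient density.

Yi et al. (2025, Theorem 3) showed that the transient density with $\lambda=1-e^{-t}$ solves the Fisher–Rao gradient flow of the Kullback–Leibler (KL) divergence. That theorem concerns densities. To obtain particles, they restricted the flow to Gaussian and Gaussian mixture families. They then proved (their Theorem 5) that in linear Gaussian models the Gaussian dynamics is the Exact Daum and Huang (EDH) flow of Daum et al. (2010).

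We strengthen their first theorem, under the same hypotheses, to a statement about particles that contains their second theorem. We then show that the distance traveled by our particles is optimal in the worst case, up to universal constants.

### 1.1 Related Work

**Fisher–Rao Gradient Flow.** The identity between the transient density and the Fisher–Rao gradient flow also appears in Domingo-Enrich and Pooladian (2023), Chen et al. (2023) and Chopin et al. (2024). We take it as our starting point.

**Particle Flows from the Poisson Equation.** The velocity of least kinetic energy solves a weighted Poisson equation (Reich, 2011). Laugesen et al. (2015) solve this equation under a spectral gap assumption. Chemseddine et al. (2025) obtain a weak solution of finite energy along a whole Fisher–Rao curve under a Poincaré-type inequality. Under a uniform Poincaré inequality, Chen and Liu (2026) bound the squared 2-Wasserstein length of the transient density by the Poincaré constant times the symmetrized KL divergence. They also give a two-mode posterior for which this length is exponential in the dimension. We control the mean speed instead of the root mean square speed, and we need no functional inequality. Proposition 9 shows that this change is necessary in our generality.

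**Explicit Particle Flows.** Dividing a flux by the density to obtain a velocity goes back to Moser (1965). Qualitative transport theorems on noncompact manifolds are due to Greene and Shiohama (1979) and, for families, to Pelayo and Tang (2019). The closest explicit constructions are the Coulomb flow of Daum et al. (2011) and the coordinatewise flow of Heng et al. (2015), whose validity is established under a decay assumption on its flux. For $n\ge2$, neither reduces in general to the EDH flow.

**Techniques.** Our kernel uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986). It is a Gaussian analogue of the operator of Bogovskii (1979), and a form of the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990). Our non-explosion argument adapts ideas of Ambrosio et al. (2005, Proposition 8.1.8) and Ambrosio et al. (2015). Lemma 5 is a pointwise form of the Chernoff bound. Its integrated version controls the Shtarkov integral, studied for exponential families by Grünwald and Harremoës (2009).

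### 1.2 Paper Contributions and Organization

Our main result, Theorem 3, is an explicit exact particle flow for every smooth positive prior and likelihood. Theorem 4 shows that it reduces to the EDH flow in linear Gaussian models, and that the Gaussian Fisher–Rao particle flow of Yi et al. is its affine projection. Theorems 7 and 8 bound the expected travel distance and give matching lower bounds. The lower bounds hold for every process, deterministic or random, that follows the transient density.

Section 2 gives the background. Section 3 constructs the flow, and Section 4 treats the Gaussian case. Sections 5 and 6 study the travel distance for arbitrary and for Gaussian priors. Three technical proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(r)$ for the closed ball of radius $r$ about the origin. The Gaussian density is $p_{\mathcal N}(\cdot\,;m,S)$, and $\gamma$ is the standard one. For a density $p$ and a set $A$, we put $p(A)=\int_Ap$. The Wasserstein distances are $W_1$ and $W_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants only.

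## 2. Background

Let $\mathcal P$ be the set of smooth positive probability densities on $\mathbb R^n$. The observation $z$ is fixed. A likelihood is any smooth positive function of $x$ that is integrable against the prior $p_0\in\mathcal P$. The posterior is then a density $p_1\in\mathcal P$.

### 2.1 Transient Density and Particle Flow

Put $Y=\log(p_1/p_0)$, which is the log-likelihood up to a constant. The transient density is
$$p_\lambda=p_0\,e^{\lambda Y-\psi(\lambda)},\qquad \psi(\lambda)=\log\int p_0e^{\lambda Y}.$$
We write $\mathbb E_\lambda$ for expectation under $p_\lambda$, and $\mu_\lambda,\Sigma_\lambda$ for its mean and covariance when they exist.

Since $p_0e^{\lambda Y}\le p_0+p_1$, the convex function $\psi$ is continuous on $[0,1]$ and smooth on $(0,1)$. It vanishes at both endpoints. For $0<\lambda<1$,
$$\psi'=\mathbb E_\lambda Y,\qquad \dot p_\lambda:=\partial_\lambda p_\lambda=(Y-\psi')p_\lambda,\qquad \int\dot p_\lambda=0 .$$
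Let $\beta=-\min\psi$. For fixed $x$, the map $\lambda\mapsto p_\lambda(x)$ is log-concave, so its total variation is at most twice its maximum. Hence
$$\int_0^1|\psi'|\,d\lambda=2\beta,\qquad \int_0^1|\dot p_\lambda(x)|\,d\lambda\le2e^\beta\big(p_0(x)+p_1(x)\big).\tag{1}$$

**Definition 1 (Exact Particle Flow).** A Borel function $\phi:\mathbb R^n\times(0,1)\to\mathbb R^n$ is an *exact particle flow* if the following hold.

- **(E1)** It is smooth in $x$, and $\int_0^1\|\phi(\cdot,\lambda)\|_{C^k(\mathcal B(r))}\,d\lambda<\infty$ for all $k$ and $r$.
- **(E2)** The Liouville equation $\dot p_\lambda=-\nabla\cdot(p_\lambda\phi)$ holds on $\mathbb R^n\times(0,1)$.
- **(E3)** If $X_0\sim p_0$, the solution of $\dot X_\lambda=\phi(X_\lambda,\lambda)$ exists almost surely on all of $[0,1]$, and $X_\lambda\sim p_\lambda$ for every $\lambda$.

Solutions are understood to be absolutely continuous, and they are unique by (E1). A solution of the Liouville equation alone may send particles to infinity with positive probability, even in a Gaussian model (Heng et al., 2015).

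In the *linear Gaussian model*, $p_0=p_{\mathcal N}(\cdot\,;\hat x,P)$ and $p(z|x)=p_{\mathcal N}(z;Hx,R)$. As computed in the proof of Theorem 5 of Yi et al. (2025), the EDH flow can be written as
$$\phi_{\rm EDH}(x,\lambda)=\Sigma_\lambda H^\top R^{-1}\Big(z-\tfrac12H(x+\mu_\lambda)\Big).\tag{2}$$

### 2.2 Fisher–Rao Gradient Flow

With $V=\log(q/p_1)$, the Fisher–Rao gradient of the KL divergence and its flow are
$$\nabla^{\rm FR}D_{KL}(q\|p_1)=q\,(V-\mathbb E_qV),\qquad \partial_tq_t=-\nabla^{\rm FR}D_{KL}(q_t\|p_1).\tag{3}$$
At $q=p_{\mathcal N}(\cdot\,;m,S)$, the Gaussian Fisher–Rao particle flow of Yi et al. (2025, Lemma 4) has velocity
$$-S\,\mathbb E_q[\nabla V]-\tfrac12S\,\mathbb E_q[\nabla^2V]\,(x-m).\tag{4}$$

### 2.3 Travel Distance

The expected travel distance of an exact particle flow, and the $W_1$-length of the transient density, are
$$\mathcal L(\phi)=\mathbb E\int_0^1\|\dot X_\lambda\|\,d\lambda=\int_0^1\!\!\int\|\phi\|\,p_\lambda\,dx\,d\lambda,\qquad \Lambda=\sup\sum_kW_1(p_{\lambda_{k-1}},p_{\lambda_k}).$$
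The supremum is over finite increasing sequences in $[0,1]$. Neither quantity changes under time scaling.

Any process with $X_\lambda\sim p_\lambda$ satisfies $\mathbb E\|X_b-X_a\|\ge W_1(p_a,p_b)$, so its expected path length is at least $\Lambda$. In particular,
$$\mathcal L(\phi)\ge\Lambda\ge W_1(p_0,p_1).\tag{5}$$

## 3. Fisher–Rao Gradient Flow as an Exact Particle Flow

Passing from densities to particles raises two difficulties.

**Regularity:** The derivatives of $p_\lambda$ may grow arbitrarily fast, and $\dot p_\lambda$ may be undefined at $\lambda=0$ or $\lambda=1$.

**Escape to infinity:** The velocity is a flux divided by $p_\lambda$, and $p_\lambda$ may be extremely small where mass has to cross.

We handle both by routing the mass through a Gaussian *reference density* $g=p_{\mathcal N}(\cdot\,;m,S)$, where $S\succ0$. Put $\sigma=\sqrt{\operatorname{tr}S}$ and define
$$k_\theta(x,y)=p_{\mathcal N}\big(x;\,m+\cos\theta\,(y-m),\,\sin^2\!\theta\;S\big),$$
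$$G_g(x,y)=\int_0^{\pi/2}\frac{(y-m)-\cos\theta\,(x-m)}{\sin\theta}\,k_\theta(x,y)\,d\theta,\qquad J_g[f](x)=\int G_g(x,y)f(y)\,dy.\tag{6}$$
Let $\bar G_g$ be the integral defining $G_g$ with the integrand replaced by its norm. If $Tx=m+Lx$ and $LL^\top=S$, a change of variables gives
$$J_g[f](Tx)=L\,J_\gamma[f\circ T](x).\tag{7}$$

**Lemma 2 (Flux Operator).**

(a) *For all $y$ and $r$, we have $\int\bar G_g(x,y)\,dx\le\|y-m\|+\sigma$ and $\int_{\mathcal B(r)}\bar G_g(x,y)\,dx\le4nr$.*

(b) *If $f$ is smooth and integrable, then $J_g[f]$ is smooth. For all $k,r$ there are $C,r'$ such that*
$$\|J_g[f]\|_{C^k(\mathcal B(r))}\le C\big(\|f\|_{C^k(\mathcal B(r'))}+\|f\|_{L^1}\big).$$
*They can be chosen uniformly over $(m,S)$ in a compact set with $S\succ0$.*

(c) *For such $f$, we have $-\nabla\cdot J_g[f]=f-g\int f$.*

(d) *If $u\in L^2(g)$ and $w\sim\mathcal N(0,S)$, then for almost every $x$,*
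$$J_g[gu](x)=g(x)\int_0^{\pi/2}\mathbb E\big[w\,u\big(m+\cos\theta\,(x-m)+\sin\theta\,w\big)\big]\,d\theta .$$

**Proof.** Consider the random arc $\xi_\theta=m+\cos\theta\,(y-m)+\sin\theta\,w$. It starts at $y$ and ends at a sample of $g$. The point $\xi_\theta$ has density $k_\theta(\cdot,y)$, and
$$\xi_\theta'=-\sin\theta\,(y-m)+\cos\theta\,w=-\frac{(y-m)-\cos\theta\,(\xi_\theta-m)}{\sin\theta}.$$
Thus $\int_A\bar G_g(x,y)\,dx$ is the expected length of the arc inside $A$.

The total length is at most $\|y-m\|+\|w\|$, and $\mathbb E\|w\|\le\sigma$. For each coordinate of $\xi_\theta$, the interval $[0,\pi/2]$ splits into at most two intervals of monotonicity. That coordinate therefore varies by at most $4r$ while it lies in $[-r,r]$. This proves (a). Part (b) is proved in Appendix A.

For $\zeta\in C_c^\infty$,
$$\int\nabla\zeta(x)^\top G_g(x,y)\,dx=-\mathbb E\int_0^{\pi/2}\frac{d}{d\theta}\zeta(\xi_\theta)\,d\theta=\zeta(y)-\mathbb E_g\zeta .$$
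Integrate against $f(y)$, using (a) to justify Fubini's theorem. This gives (c) in the sense of distributions, and hence pointwise by (b).

Finally, $g(y)k_\theta(x,y)=g(x)k_\theta(y,x)$, since both are the density of a Gaussian pair with marginals $g$ and cross-covariance $\cos\theta\,S$. Inserting this in (6) and substituting $y=m+\cos\theta\,(x-m)+\sin\theta\,w$ gives (d). ∎

A *reference curve* is a family $g_\lambda=p_{\mathcal N}(\cdot\,;m_\lambda,S_\lambda)$ whose parameters are continuous on $[0,1]$. We put $\sigma_\lambda=\sqrt{\operatorname{tr}S_\lambda}$. A constant curve is always available. If $p_0$ and $p_1$ have finite second moments, dominated convergence shows that $(m_\lambda,S_\lambda)=(\mu_\lambda,\Sigma_\lambda)$ is also a reference curve. We call it *moment-matched*.

**Theorem 3 (Fisher–Rao Gradient Flow as an Exact Particle Flow).** *Let $p_0,p_1\in\mathcal P$, and let $g_\lambda$ be any reference curve.*

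(a) *The following particle dynamics function is an exact particle flow:*
$$\phi(x,\lambda)=\frac{J_{g_\lambda}[\dot p_\lambda](x)}{p_\lambda(x)}=\frac{\mathbb E_{y\sim p_\lambda}\big[G_{g_\lambda}(x,y)\,\big(\log p(z|y)-\mathbb E_\lambda\log p(z|\cdot)\big)\big]}{p_\lambda(x)}.\tag{8}$$

(b) *Let $\lambda(t)=1-e^{-t}$. Then $q_t=p_{\lambda(t)}$ solves (3) for $t>0$. The particles $\tilde X_t=X_{\lambda(t)}$ have density $q_t$ and satisfy*
$$\frac{d\tilde X_t}{dt}=-\frac{J_{g_{\lambda(t)}}\big[\nabla^{\rm FR}D_{KL}(q_t\|p_1)\big](\tilde X_t)}{q_t(\tilde X_t)}.\tag{9}$$
*As $t\to\infty$, they converge almost surely to a sample of the posterior.*

(c) *The travel distance satisfies*
$$\mathcal L(\phi)\le\int_0^1\!\!\int\big(\|y-m_\lambda\|+\sigma_\lambda\big)\,|\dot p_\lambda(y)|\,dy\,d\lambda.\tag{10}$$
*It is finite whenever $p_0$ and $p_1$ have finite means.*

**Proof.** *Regularity and the Liouville equation.* On any ball, the $C^k$ norm of $1/p_\lambda$ is bounded uniformly in $\lambda$. The $C^k$ norm of $\dot p_\lambda$ is at most a constant times $1+|\psi'(\lambda)|$. Lemma 2(b) and (1) therefore give (E1). Lemma 2(c) and $\int\dot p_\lambda=0$ give (E2).

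*Transport before explosion.* Let $\Omega_\lambda$ be the set of initial points whose trajectory exists on $[0,\lambda]$. By (E1) and the standard theory of Carathéodory differential equations, $\Omega_\lambda$ is open. On it, $x\mapsto X_\lambda(x)$ is injective and $C^1$, with
$$\det\nabla X_\lambda(x)=\exp\int_0^\lambda(\nabla\cdot\phi)(X_a(x),a)\,da .$$
The function $\lambda\mapsto p_\lambda(X_\lambda)\det\nabla X_\lambda$ is absolutely continuous, and its derivative vanishes by (E2). It therefore equals $p_0(x)$. For Borel $h\ge0$, a change of variables gives
$$\int_{\Omega_\lambda}h(X_\lambda(x))\,p_0(x)\,dx=\int_{X_\lambda(\Omega_\lambda)}h\,p_\lambda\le\int h\,p_\lambda.\tag{11}$$

*No explosion.* By (E1), a bounded trajectory extends to $[0,1]$. A trajectory starting in $\mathcal B(r)\setminus\Omega_1$ is thus unbounded, and it covers a distance of at least $r$ inside $\mathcal B(2r)$. Apply (11) to $h=\|\phi(\cdot,\lambda)\|\mathbf 1_{\mathcal B(2r)}$, integrate over $\lambda$, and use Lemma 2(a):
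$$p_0\big(\mathcal B(r)\setminus\Omega_1\big)\le\frac1r\int_0^1\!\!\int_{\mathcal B(2r)}\|J_{g_\lambda}[\dot p_\lambda]\|\,dx\,d\lambda\le\int_0^1\!\!\int\min\Big\{8n,\frac{\|y-m_\lambda\|+\sigma_\lambda}{r}\Big\}|\dot p_\lambda(y)|\,dy\,d\lambda .$$
By (1) and dominated convergence, the right side tends to zero as $r\to\infty$. Hence $p_0(\Omega_1)=1$. Now (11) says that the law of $X_\lambda$ is a probability measure dominated by $p_\lambda$, so it equals $p_\lambda$. This proves (a).

*Time scaling.* Since $\log(p_\lambda/p_1)=(\lambda-1)Y-\psi(\lambda)$, we have
$$\nabla^{\rm FR}D_{KL}(p_\lambda\|p_1)=-(1-\lambda)\dot p_\lambda .$$
Together with $\lambda'(t)=1-\lambda(t)$, this gives (3), as in Yi et al. (2025). It also gives (9). By (E3), $\tilde X_t\to X_1\sim p_1$ almost surely.

*Travel distance.* We have $\mathcal L(\phi)=\int_0^1\|J_{g_\lambda}[\dot p_\lambda]\|_{L^1}\,d\lambda$, so Lemma 2(a) gives (10). Finiteness follows from (1). ∎

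The proof uses only that $p_0,p_1\in\mathcal P$. It therefore applies to the Fisher–Rao gradient flow started from any density in $\mathcal P$.

The finiteness in (c) fails for the Coulomb flow, whose flux is a gradient. For $n\ge2$, an integrable gradient field has integral zero, because its Fourier transform is continuous and parallel to the frequency vector. On the other hand, an integrable flux has integral $\dot\mu_\lambda$. So the Coulomb flow has infinite expected travel distance whenever the mean moves, even in a linear Gaussian model.

## 4. Gaussian Fisher–Rao Flows as a Special Case

We now evaluate (9) when the current density is Gaussian and serves as its own reference.

**Theorem 4 (Reduction to the Gaussian Fisher–Rao and EDH Flows).**

(a) *Let $q=p_{\mathcal N}(\cdot\,;m,S)$. Let $V$ be smooth, with $V$, $\nabla V$ and $\nabla^2V$ of polynomial growth. Then $v=-J_q[q(V-\mathbb E_qV)]/q$ satisfies*
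$$v(x)=-S\int_0^1\mathbb E\,\nabla V\big(m+a(x-m)+\sqrt{1-a^2}\,w\big)\,da,\qquad w\sim\mathcal N(0,S).\tag{12}$$
*Its orthogonal projection in $L^2(q)$ onto affine vector fields is (4).*

(b) *In the linear Gaussian model, the flow (8) with the moment-matched reference is the EDH flow.*

**Proof.** Gaussian integration by parts gives $\mathbb E[w\,u(b+\sin\theta\,w)]=\sin\theta\;S\,\mathbb E\nabla u(b+\sin\theta\,w)$. Use this in Lemma 2(d) and substitute $a=\cos\theta$. We obtain (12), which holds everywhere because both sides are continuous.

The affine projection of $v$ is $\mathbb E_qv+\mathbb E_q[\nabla v](x-m)$, again by Gaussian integration by parts. When $x\sim q$ is independent of $w$, the argument of $\nabla V$ in (12) has density $q$. Hence $\mathbb E_qv=-S\,\mathbb E_q\nabla V$ and $\mathbb E_q\nabla v=-\frac12S\,\mathbb E_q\nabla^2V$. This proves (a).

In the linear Gaussian model, $g_\lambda=p_\lambda$ and $\nabla Y(x)=H^\top R^{-1}(z-Hx)$. Formula (12) with $q=p_\lambda$ and $V=-Y$ gives
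$$\phi(x,\lambda)=\Sigma_\lambda H^\top R^{-1}\int_0^1\big(z-H\mu_\lambda-aH(x-\mu_\lambda)\big)\,da,$$
which is (2). ∎

## 5. Travel Distance for Arbitrary Priors

The bound (1) is exponential in $\beta$. This section replaces it with a sharp bound in terms of the information gained from the observation.

Let $\mathcal F_K$ be the set of likelihoods with $D_{KL}(p_1\|p_0)\le K$. For such a likelihood, put $K_\lambda=D_{KL}(p_\lambda\|p_0)$. On $(0,1)$,
$$K_\lambda=\lambda\psi'(\lambda)-\psi(\lambda),\qquad K_\lambda'=\lambda\psi''(\lambda)\ge0 .$$
The function $K_\lambda$ is continuous on $[0,1]$. At $0$, convexity gives $\psi(\lambda)\le\lambda\psi'(\lambda)\le\psi(2\lambda)-\psi(\lambda)$. At $1$, monotone convergence applied to $\int Ye^{\lambda Y}p_0$ gives $\psi'(1-)=K_1$. By convexity, the last identity also gives $\beta\le K_1\le K$.

**Lemma 5 (Variation of the Transient Density).** *Let $U_\lambda=\{\dot p_\lambda>0\}$ and $\nu_\lambda=e^{K_\lambda}p_0\mathbf 1_{U_\lambda}$. Then $\nu_\lambda\le p_\lambda$. For $0\le a<b\le1$, at every point of $\mathbb R^n$,*
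$$\int_a^b|\dot p_\lambda|\,d\lambda\le p_a+p_b+2\int_a^b\nu_\lambda K_\lambda'\,d\lambda.\tag{13}$$

**Proof.** We have $\log(p_\lambda/p_0)-K_\lambda=\lambda(Y-\psi')$. Hence $U_\lambda=\{p_\lambda>e^{K_\lambda}p_0\}$, which gives $\nu_\lambda\le p_\lambda$.

At a fixed point, $h_\lambda=(p_\lambda-e^{K_\lambda}p_0)_+$ is locally Lipschitz in $\lambda\in(0,1)$. Its derivative is $\mathbf 1_{U_\lambda}\dot p_\lambda-\nu_\lambda K_\lambda'$ for almost every $\lambda$. Therefore
$$|\dot p_\lambda|=2\,\mathbf 1_{U_\lambda}\dot p_\lambda-\dot p_\lambda=\partial_\lambda(2h_\lambda-p_\lambda)+2\nu_\lambda K_\lambda' .$$
Integrate and use $|2h_\lambda-p_\lambda|\le p_\lambda$. The cases $a=0$ and $b=1$ follow by taking limits. ∎

For the lower bounds we build likelihoods that remove prior mass one small piece at a time. The mass of each piece must then be spread over everything that remains. For a prior with a finite mean, we measure the spread of a set $A$ by
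$$Q(A)=\inf_{b\in\mathbb R^n}\int_A\|x-b\|\,p_0(x)\,dx .$$
The next lemma is proved in Appendix B.

**Lemma 6 (Cost of Removing Mass).** *Let $p_0$ have a finite mean. Let $D_0\supset\dots\supset D_N$ be compact, with $p_0(D_N)\ge e^{-K}$. Then*
$$\sup\Lambda\ge\sum_{j=1}^NQ(D_j)\Big(\frac1{p_0(D_j)}-\frac1{p_0(D_{j-1})}\Big),\tag{14}$$
*where the supremum is over likelihoods with $p_1\le e^Kp_0$. If the $D_j$ are concentric balls, the supremum may be restricted to log-concave likelihoods.*

Let $d(x)=\|x-\mu_0\|$. For $s\ge0$, define $\rho(s)\ge0$ by $p_0(\{d\ge\rho(s)\})=e^{-s}$, and put
$$\Phi(s)=\mathbb E_0\big[d\mid d\ge\rho(s)\big],\qquad \mathcal I(K)=\int_0^K\Phi(s)\,ds .$$
Thus $\Phi(s)$ is the average distance to the mean over the outermost fraction $e^{-s}$ of the prior. It is continuous and nondecreasing.

**Theorem 7 (Optimal Travel Distance for Every Prior).** *Let $p_0\in\mathcal P$ have a finite mean, and let $K\ge1$. Let $\phi$ be the flow (8) with a constant reference that has $m=\mu_0$ and $\sigma\le\Phi(0)/4$.*

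(a) *Every likelihood in $\mathcal F_K$ satisfies $\mathcal L(\phi)\le W_1(p_0,p_1)+5\,\mathcal I(K)$.*

(b) *The supremum of $\Lambda$ over likelihoods with $p_1\le e^Kp_0$ is at least $\mathcal I(K)/2$.*

*Consequently, $\sup_{\mathcal F_K}\Lambda\le\sup_{\mathcal F_K}\mathcal L(\phi)\le11\sup_{\mathcal F_K}\Lambda$.*

**Proof.** (a) Put $s=K_\lambda$. Since $\int\nu_\lambda\le1$ and $\nu_\lambda\le e^sp_0$,
$$\int d(x)\,\nu_\lambda(x)\,dx\le\rho(s)+e^s\,\mathbb E_0\big[(d-\rho(s))_+\big]=\Phi(s).$$
Also, $\mathbb E_0d=\Phi(0)$ and $\mathbb E_1d\le\Phi(0)+W_1(p_0,p_1)$. Integrating (13) against $d+\sigma$ and using (10) gives
$$\mathcal L(\phi)\le W_1(p_0,p_1)+2\Phi(0)+2\,\mathcal I(K)+2\sigma(1+K).$$
Both $\Phi(0)$ and $2\sigma(1+K)$ are at most $K\Phi(0)\le\mathcal I(K)$. This proves (a).

(b) Fix $0=s_0<\dots<s_N<K$. For $\eta>0$, define
$$a_j=\tfrac12\big(e^{-s_j}+\mathbf 1_{\{d\ge\rho(s_j)\}}\big),\qquad D_j^\eta=\big\{x\in\mathcal B(1/\eta):\ 2\operatorname{dist}(x_1/\eta,\mathbb Z)\le a_j(x)\big\}.$$
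These sets are nested. They are compact because $a_j$ is upper semicontinuous.

For a constant $a\in[0,1]$, the stripes $\{2\operatorname{dist}(x_1/\eta,\mathbb Z)\le a\}$ fill a fraction $a$ of each period. Since $a_j$ takes at most two values, $\int_{D_j^\eta}f\to\int a_jf$ as $\eta\to0$ for every integrable $f$. In particular, $p_0(D_j^\eta)\to e^{-s_j}>e^{-K}$. Likewise, for every $b$,
$$\int_{D_j^\eta}\|x-b\|\,p_0\ \longrightarrow\ \tfrac12e^{-s_j}\Big(\mathbb E_0\|x-b\|+\mathbb E_0\big[\|x-b\|\ \big|\ d\ge\rho(s_j)\big]\Big)\ge\tfrac12e^{-s_j}\Phi(s_j).$$
The last step uses $\mathbb E_0\|x-b\|\ge\|\mu_0-b\|$ and the triangle inequality.

The left sides are 1-Lipschitz in $b$ and at least $\|b\|\,p_0(D_j^\eta)-\mathbb E_0\|x\|$. Their infima over $b$ therefore converge to the infimum of the limit. Lemma 6 now gives
$$\sup\Lambda\ge\tfrac12\sum_j\Phi(s_j)\big(1-e^{s_{j-1}-s_j}\big).$$
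Refining the partition and letting $s_N\to K$ proves (b).

The likelihoods in (b) belong to $\mathcal F_K$, so the final claim follows from (a), (b) and (5). ∎

For heavy-tailed priors, $W_1(p_0,p_1)$ can be unbounded on $\mathcal F_K$. On the smaller class $p_1\le e^Kp_0$, the worst case is always finite. Indeed, $e^{-s}\Phi(s)$ is nonincreasing, so $\Phi(K)\le e\,\Phi(K-1)\le e\,\mathcal I(K)$. On that class,
$$W_1(p_0,p_1)\le\Phi(0)+\Phi(K)\le4\,\mathcal I(K).$$
Its worst-case travel distance thus lies between $\mathcal I(K)/2$ and $9\,\mathcal I(K)$, for every prior with a finite mean.

## 6. Travel Distance for Gaussian Priors

For a Gaussian prior, the moment-matched flow, which extends the EDH flow, is itself optimal for every $K>0$. We take $p_0=\gamma$. By (7), this covers every Gaussian prior if distances are measured in its Mahalanobis norm.

We use two classical facts about a density $p\in\mathcal P$ with $-\nabla^2\log p\succeq I$. Its covariance is at most $I$ (Brascamp and Lieb, 1976). It satisfies $W_2(q,p)^2\le2D_{KL}(q\|p)$ for every $q$ (Talagrand, 1996; Otto and Villani, 2000). The second fact gives, for every 1-Lipschitz function $h$,
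$$\|h\|_{L^2(q)}\le\|h\|_{L^2(p)}+\sqrt{2D_{KL}(q\|p)}.\tag{15}$$
In particular, the moment-matched reference exists for every likelihood in $\mathcal F_K$. Let $\mathcal F_K^{\rm lc}$ be the set of log-concave likelihoods in $\mathcal F_K$.

**Theorem 8 (Sharp Travel Distance for a Gaussian Prior).** *Let $p_0=\gamma$, and let $\phi$ be the flow (8) with the moment-matched reference. For all $K>0$ and $n\ge1$,*
$$\sup_{\mathcal F_K}\mathcal L(\phi)\asymp\sup_{\mathcal F_K}\Lambda\asymp\sqrt K+\sqrt n\,K+K^{3/2}.$$
*For all $K>0$ and $n\ge2$,*
$$\sup_{\mathcal F_K^{\rm lc}}\mathcal L(\phi)\asymp\sup_{\mathcal F_K^{\rm lc}}\Lambda\asymp\sqrt K+\sqrt n\,K .$$

**Proof.** By (5), it suffices to bound $\mathcal L(\phi)$ from above and $\sup\Lambda$ from below.

*Upper bounds for $K\ge1$.* Suppose that $\mathbb E_\lambda\|x-c\|^2\le r^2$ for some point $c$ and all $\lambda\in[a,b]$. Then $\|\mu_\lambda-c\|^2+\sigma_\lambda^2\le r^2$, so the weight in (10) is at most $\|y-c\|+\sqrt2\,r$. The mean of this bound under each such $p_\lambda$ is at most $5r/2$. By Lemma 5, the interval $[a,b]$ contributes to (10) at most
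$$5r\,(1+K_b-K_a).\tag{16}$$
By (15), we may take $[a,b]=[0,1]$, $c=0$ and $r=\sqrt n+\sqrt{2K}$. This gives
$$\mathcal L(\phi)\le5(1+K)\big(\sqrt n+\sqrt{2K}\big).$$

Now let the likelihood be log-concave, so that $-\nabla^2\log p_a\succeq I$ for every $a$. Split $[0,1]$ into at most $\lceil K\rceil$ intervals $[a,b]$ with $K_b-K_a\le1$. For $0<a\le\lambda<1$,
$$D_{KL}(p_\lambda\|p_a)=K_\lambda-K_a-a\big(\psi'(\lambda)-\psi'(a)\big)\le K_\lambda-K_a .$$
The inequality also holds for $a=0$ and for $\lambda=1$. Apply (15) with $p=p_a$. On each interval we may then take $c=\mu_a$ and $r=\sqrt n+\sqrt2$ in (16). Hence
$$\mathcal L(\phi)\le10\lceil K\rceil\big(\sqrt n+\sqrt2\big).$$

*Upper bound for $K\le1$.* Put $\Delta=\sqrt K+\sqrt n\,K$. We show that $\mathcal L(\phi)\lesssim\Delta$ on $\mathcal F_K$.

Applying (15) to linear functions gives $\|\mu_\lambda\|\lesssim1$ and $\|\Sigma_\lambda\|_{\rm op}\lesssim1$. Let $\omega(y)=\|y\|+\sqrt n$. Lemma 2 gives
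$$\|J_{g_\lambda}[f]\|_{L^1}\lesssim\int\omega|f|,\qquad \|J_{g_\lambda}[f]\|_{L^1}\lesssim\Big(\int f^2/g_\lambda\Big)^{1/2}.\tag{17}$$
The first estimate follows from part (a). For the second, use part (d) with $u=f/g_\lambda$ and the inequality $\|\mathbb E[wZ]\|\le\|\Sigma_\lambda\|_{\rm op}^{1/2}(\mathbb EZ^2)^{1/2}$. Then apply Jensen's inequality in $x\sim g_\lambda$.

Since $(\|x\|-\sqrt n)^2\le(\|x\|^2-n)^2/n$, the function $\|x\|-\sqrt n$ has $L^2(\gamma)$ norm at most $\sqrt2$. By (15), its $L^2(p_1)$ norm is at most $2\sqrt2$. For $q\in\{p_0,p_1\}$, the Cauchy–Schwarz inequality therefore gives
$$q(F)\lesssim K\quad\Longrightarrow\quad\int_F\omega q\le2\sqrt n\,q(F)+2\sqrt{2q(F)}\lesssim\Delta.\tag{18}$$

For a density $q=e^u\gamma$, we have $D_{KL}(q\|\gamma)=\int(ue^u-e^u+1)\gamma$. The bracket is $\gtrsim u^2$ when $|u|\le1$, and $\gtrsim1+e^u$ when $|u|>1$. We apply this to $p_1$ and to $g_\lambda$. For the latter, $\log(g_\lambda/\gamma)$ is quadratic, so
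$$D_{KL}(g_\lambda\|\gamma)=K_\lambda-D_{KL}(p_\lambda\|g_\lambda)\le K .$$
With $F=\{|Y|>1\}$ and $F_\lambda=\{g_\lambda<\gamma/e\}$, we obtain
$$\int_{F^c}Y^2\gamma\lesssim K,\qquad p_0(F)+p_1(F)\lesssim K,\qquad \gamma(F_\lambda)\lesssim K.\tag{19}$$

Since $\beta\le K\le1$, we have $|\dot p_\lambda|\le e^2(|Y|+|\psi'|)\gamma$ outside $F$, and $\int_0^1|\psi'|\le2K$. Split $\dot p_\lambda$ into its restrictions to three sets, and bound their contributions to $\int_0^1\|J_{g_\lambda}[\dot p_\lambda]\|_{L^1}d\lambda$.

- On $F$, use the first estimate in (17) together with (1), (18) and (19). The contribution is $\lesssim\int_F\omega\,(p_0+p_1)\lesssim\Delta$.
- On $F_\lambda\setminus F$, the same estimate with (18) and (19) gives $\lesssim\Delta\int_0^1(1+|\psi'|)\lesssim\Delta$.
- On the remaining set, $\gamma\le e\,g_\lambda$. The second estimate in (17) and (19) give $\lesssim\int_0^1(\sqrt K+|\psi'|)\lesssim\sqrt K$.

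Adding these proves $\mathcal L(\phi)\lesssim\Delta$.

*Lower bounds.* The log-concave likelihood $\exp(\sqrt{2K}\,x_1)$ belongs to $\mathcal F_K$ and shifts the mean by $\sqrt{2K}$. Both suprema of $\Lambda$ are therefore at least $\sqrt{2K}$.

Next let $n\ge2$ and $0<s_0<\dots<s_N<K$. Define $b_j$ by $\gamma(\{x_1>b_j\})=e^{-s_j}$. Let $D_j$ be the ball with center $(T,0,\dots,0)$ and radius $T-b_j$. Its symmetry under $x_{2:n}\mapsto-x_{2:n}$ gives $Q(D_j)\ge\int_{D_j}\|x_{2:n}\|\gamma$. As $T\to\infty$, the ball increases to $\{x_1>b_j\}$ up to a null set. Lemma 6 yields
$$\sup_{\mathcal F_K^{\rm lc}}\Lambda\ge\mathbb E_\gamma\|x_{2:n}\|\sum_{j=1}^N\big(1-e^{s_{j-1}-s_j}\big).$$
We have $\mathbb E_\gamma\|x_{2:n}\|\ge\sqrt{2(n-1)/\pi}\ge\sqrt{n/\pi}$. Refining the partition gives the lower bound $K\sqrt{n/\pi}$. This completes the log-concave case.

For the general case, the proof of Theorem 7(b) is valid for every $K>0$. We have $\Phi(s)\ge\Phi(0)\ge\sqrt{2n/\pi}$ and $\Phi(s)\ge\rho(s)$. Moreover,
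$$e^{-s}\ge\gamma(\{|x_1|\ge\rho(s)\})\ge\sqrt{2/\pi}\;e^{-(\rho(s)+1)^2/2},$$
so $\sqrt s\le\rho(s)+2$. Thus $\Phi(s)\gtrsim\sqrt n+\sqrt s$, and $\mathcal I(K)\gtrsim\sqrt n\,K+K^{3/2}$. ∎

In the example of Chen and Liu (2026), the prior is $\mathcal N(-\mathbf 1,I)$ and the posterior is the equal mixture of $\mathcal N(\pm\mathbf 1,I)$. They show that the 2-Wasserstein length of the transient density is at least $\frac18\sqrt n\,e^{n/16}$. Here $D_{KL}(p_1\|p_0)\le n$ by convexity, so Theorem 8 shows that our particles travel only $O(n^{3/2})$ on average.

Assumption 1 of Yi et al. (2025) asks for local regularity, zero flux at infinity and finite kinetic energy. Our flow has the first property by (E1). It has the second for $0<\lambda<1$, because its flux through $\partial\mathcal B(r)$ equals $-\int_{\mathcal B(r)}\dot p_\lambda\to0$. The next result, proved in Appendix C, shows that no construction can guarantee the third.

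**Proposition 9 (Failure of Energy Bounds).** *Let $p_0=\gamma$ and $K>0$.*

(a) *There is a bounded likelihood in $\mathcal F_K$ for which every exact particle flow has $\mathbb E_\lambda\|\phi(\cdot,\lambda)\|^\alpha=\infty$ for all $\alpha>1$ and all $\lambda\in(0,1)$.*

(b) *If $n\ge2$, the infimum of $\int_0^1\|\phi(\cdot,\lambda)\|_{L^2(p_\lambda)}\,d\lambda$ over exact particle flows is unbounded on $\mathcal F_K^{\rm lc}$.*

## 7. Conclusions

For every smooth positive prior and likelihood, the transient density is both a time-scaled Fisher–Rao trajectory and the law of the explicit particle flow (8). With a moment-matched reference, this flow extends the EDH flow and has the optimal worst-case travel distance for Gaussian priors. With a constant reference and $K\ge1$, it is optimal up to a universal factor for every prior with a finite mean.

Formula (8) is an integral over the state space, and we make no claim about the cost of evaluating it. Approximating it with finitely many particles is a natural next question.

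## References

L. Ambrosio, M. Colombo and A. Figalli. Existence and uniqueness of maximal regular flows for non-smooth vector fields. *Arch. Ration. Mech. Anal.*, 2015.

L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.

M. E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Dokl. Akad. Nauk SSSR*, 1979.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

J. Chemseddine, C. Wald, R. Duong and G. Steidl. Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. *ICLR*, 2025. arXiv:2410.03282.

H. Chen and S. Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605, 2026.

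Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597, 2023.

N. Chopin, F. R. Crucinio and A. Korba. A connection between tempering and entropic mirror descent. *ICML*, 2024.

F. Daum, J. Huang and A. Noushin. Exact particle flow for nonlinear filters. *Proc. SPIE*, 2010.

F. Daum, J. Huang and A. Noushin. Coulomb's law particle flow for nonlinear filters. *Proc. SPIE*, 2011.

C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback–Leibler divergence along its Fisher–Rao gradient flow. *Trans. Mach. Learn. Res.*, 2023.

R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Amer. Math. Soc.*, 1979.

P. Grünwald and P. Harremoës. Regret and Jeffreys integrals in exp. families. arXiv:0903.5399, 2009.

J. Heng, A. Doucet and Y. Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. arXiv:1509.08787, 2015.

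R. S. Laugesen, P. G. Mehta, S. P. Meyn and M. Raginsky. Poisson's equation in nonlinear filtering. *SIAM J. Control Optim.*, 2015.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

Á. Pelayo and X. Tang. Moser–Greene–Shiohama stability for families. *J. Symplectic Geom.*, 2019.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

S. Reich. A dynamical systems framework for intermittent data assimilation. *BIT Numer. Math.*, 2011.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

Y. Yi, J. Cortés and N. Atanasov. Variational formulation of particle flow. arXiv:2505.04007, 2025.

## Appendix A. Proof of Lemma 2(b)

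By (7), it suffices to treat $g=\gamma$. The same identity gives uniformity over compact parameter sets. Let $r\ge1$, and write $c=\cos\theta$, $s=\sin\theta$ and $w=(x-cy)/s$. The integrand of $G_\gamma$ is $(sy-cw)\,s^{-n}\gamma(w)$. For $x\in\mathcal B(r)$, its $x$-derivatives of order at most $k$ are bounded by
$$C_{n,k}\,(1+s\|y\|)\,s^{-n-k}\exp\Big(-\frac{(c\|y\|-r)_+^2}{4s^2}\Big).\tag{20}$$
Let $\chi$ be a smooth cutoff that equals $1$ on $\mathcal B(2r)$ and is supported in $\mathcal B(3r)$. We split $J_\gamma[f]$ into three parts.

*Angles $\theta\ge\pi/4$.* Here $s\ge1/\sqrt2$. The substitution $a=\|y\|\cos\theta$ in the term containing $s\|y\|$ shows that the integral of (20) over $\theta$ is bounded uniformly in $y$.

*Angles $\theta\le\pi/4$, applied to $(1-\chi)f$.* Here $\|y\|\ge2r\ge2$ and $c\|y\|-r\ge\|y\|/5$. So (20) is bounded uniformly in $(\theta,y)$.

In both cases we may differentiate under the integral. Each of these parts has $C^k(\mathcal B(r))$ norm at most $C\|f\|_{L^1}$.

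*Angles $\theta\le\pi/4$, applied to $\chi f$.* Changing variables from $y$ to $w$ turns this part into
$$\int_0^{\pi/4}c^{-n}\int(sy-cw)\,(\chi f)(y)\,\gamma(w)\,dw\,d\theta,\qquad y=\frac{x-sw}{c}.$$
Since $c\ge1/\sqrt2$ and $\chi f$ has compact support, we may again differentiate under the integral. The $C^k$ norm is at most $C\|f\|_{C^k(\mathcal B(3r))}$. ∎

## Appendix B. Proof of Lemma 6

*A likelihood that visits nested sets.* Let $A_0\supset\dots\supset A_L$ be compact. Put $\alpha_k=p_0(A_k)$, and assume $\alpha_L\ge e^{-K}$. Choose smooth functions $h_k\ge0$ that vanish exactly on $A_k$.

If $A_k$ is a polytope $\bigcap_i\{u_i^\top x\le b_i\}$, take $h_k=\sum_i\chi(u_i^\top x-b_i)$. Here $\chi$ is smooth, convex, zero on $(-\infty,0]$ and positive elsewhere. This $h_k$ is convex.

For $M>1$, put $h=\sum_{j=0}^LM^{L+1-j}h_j$, and take the likelihood $e^{-h^2/2}$. It corresponds to observing $z=0$ in the scalar model $z\sim\mathcal N(h(x),1)$. It is log-concave when all the $A_k$ are polytopes. It is at most $1$ and equals $1$ on $A_L$, so
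$$p_\lambda\le e^Kp_0\qquad\text{for all }\lambda\in[0,1].\tag{21}$$

Define $0<\lambda_0<\dots<\lambda_L<1$ by $\sqrt{\lambda_k}=M^{k-L-1/2}$. Then $\sqrt{\lambda_k}\,h=\sum_jM^{k-j+1/2}h_j$. As $M\to\infty$, this tends to $0$ on $A_k$ and to $\infty$ elsewhere. By dominated convergence, every Lipschitz function $\zeta$ satisfies
$$\mathbb E_{\lambda_k}\zeta\to\mathbb E_0[\zeta\mid A_k].\tag{22}$$

*The cost of a small piece.* Suppose that every $A_{k-1}\setminus A_k$ has diameter at most $\varepsilon$. Discard repeated sets. Pick $y_k\in A_{k-1}\setminus A_k$, and let $\zeta_k(x)=\|x-y_k\|$ and $T_k=\int_{A_{k-1}}\zeta_kp_0$. Then $T_k\ge Q(A_{k-1})$ and $\int_{A_k}\zeta_kp_0\ge T_k-\varepsilon(\alpha_{k-1}-\alpha_k)$. Hence
$$\mathbb E_0[\zeta_k\mid A_k]-\mathbb E_0[\zeta_k\mid A_{k-1}]\ge(T_k-\varepsilon\alpha_{k-1})\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big).$$
Since $\zeta_k$ is 1-Lipschitz, (22) gives
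$$\liminf_{M\to\infty}\Lambda\ge\sum_{k=1}^L\big(Q(A_{k-1})-\varepsilon\big)\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big).\tag{23}$$

*General compact sets.* Cover $D_{j-1}$ by finitely many open balls $O_1,O_2,\dots$ of diameter $\varepsilon$. Pass from $D_{j-1}$ to $D_j$ through the compact sets
$$D_j\cup\big(D_{j-1}\setminus(O_1\cup\dots\cup O_i)\big).$$
Each of them contains $D_j$, so its spread is at least $Q(D_j)$. After this replacement, the corresponding terms of (23) telescope. Letting $\varepsilon\to0$ gives (14).

*Concentric balls.* Let $D_j$ have center $c$ and radius $r_j$. Given $\eta>0$, choose finitely many unit vectors $u_i$ such that the polytope $\Pi=\bigcap_i\{u_i^\top x\le1\}$ satisfies
$$\mathcal B(1)\subset\Pi\subset\mathcal B(1+\eta).$$
Insert extra radii between the $r_j$ so that consecutive radii $r>r'$ satisfy $r\le(1+\eta)r'$. Pass from $c+r\Pi$ to $c+r'\Pi$ by imposing the constraints $u_i^\top(x-c)\le r'$ one at a time.

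A point $x$ removed by the $i$th constraint satisfies
$$\|x-c-r'u_i\|^2\le\|x-c\|^2-r'^2\le r_0^2\big((1+\eta)^4-1\big).$$
The diameters of the removed pieces therefore tend to zero with $\eta$. All sets in the chain are polytopes. Moreover, $c+r_j\Pi\supset D_j$, and $p_0(c+r_j\Pi)\to p_0(D_j)$ as $\eta\to0$. Telescoping (23) as before and letting $\eta\to0$ gives (14) with log-concave likelihoods. ∎

## Appendix C. Proof of Proposition 9

(a) Let $\tau_k=\gamma(\{\|x\|>k+1\})$, and fix an integer $k_0$ with $2^{1-k_0}\le1-e^{-K}$. For $k\ge k_0$, choose $0<w_k<1/3$ so small that the shell $F_k=\{k\le\|x\|\le k+3w_k\}$ satisfies $\gamma(F_k)\le2^{-k}\tau_k$. Then
$$\sum_{j\ge k}\gamma(F_j)\le2^{1-k}\tau_k .$$
Let $\ell\ge0$ be smooth and zero outside the shells. Let it equal $M_k=1/(w_k\tau_k)$ on the middle third $F_k'$ of $F_k$. The likelihood $e^{-\ell}$ gives $p_1\le e^K\gamma$, so it belongs to $\mathcal F_K$.

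Fix $\lambda\in(0,1)$. Put $Z=\int e^{-\lambda\ell}\gamma$ and $\bar\ell=\mathbb E_\lambda\ell\in(0,\infty)$, so that $\dot p_\lambda=(\bar\ell-\ell)p_\lambda$. Let $\zeta_k$ be a smooth radial function that rises from $0$ to $1$ across $F_k'$, with $\|\nabla\zeta_k\|\le2/w_k$. Since $\ell e^{-\lambda\ell}\le1/\lambda$, for large $k$ we have
$$Z\int\zeta_k\dot p_\lambda\ge\bar\ell\,(1-2^{1-k})\tau_k-\lambda^{-1}2^{1-k}\tau_k\ge\tfrac12\bar\ell\,\tau_k .$$

Now test (E2) against the compactly supported function $\zeta_k-1$, and use $\int\dot p_\lambda=0$. Hölder's inequality gives
$$\int\zeta_k\dot p_\lambda=\int\nabla\zeta_k^\top\phi\;p_\lambda\le\frac2{w_k}\,\|\phi\|_{L^\alpha(p_\lambda)}\Big(\frac{e^{-\lambda M_k}}Z\Big)^{1-1/\alpha}.$$
Thus $\|\phi\|_{L^\alpha(p_\lambda)}\ge c\,M_k^{-1}e^{\lambda(1-1/\alpha)M_k}$, with $c>0$ independent of $k$. Since $M_k\to\infty$, the norm is infinite.

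(b) Fix $\delta>0$. Points have zero capacity for $n\ge2$. Hence there is a function $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, equal to $1$ near the origin, such that
$$\int\zeta\le\tfrac12e^{-K},\qquad\int\|\nabla\zeta\|^2\le\delta^2 .$$
Fix concentric balls with $\gamma(D_0)>\gamma(D_1)\ge e^{-K}$, and put $\kappa=\gamma(D_0)-\gamma(D_1)$. Use the chain of polytopes from Appendix B. Take $\eta$ so small that $\alpha_0-\alpha_L\ge\kappa/2$, and that $\zeta_k=\zeta(\cdot-y_k)$ equals $1$ on $A_{k-1}\setminus A_k$ for every $k$.

Since $\gamma\le1$, we have $\mathbb E_0[\zeta_k\mid A_k]\le1/2$. Therefore
$$\mathbb E_0[\zeta_k\mid A_{k-1}]-\mathbb E_0[\zeta_k\mid A_k]=\frac{\alpha_{k-1}-\alpha_k}{\alpha_{k-1}}\big(1-\mathbb E_0[\zeta_k\mid A_k]\big)\ge\frac{\alpha_{k-1}-\alpha_k}2 .$$
By (22), $\sum_k|\mathbb E_{\lambda_k}\zeta_k-\mathbb E_{\lambda_{k-1}}\zeta_k|\ge\kappa/5$ for large $M$. On the other hand, (E2) and (21) give
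$$\Big|\frac d{d\lambda}\mathbb E_\lambda\zeta_k\Big|\le e^{K/2}\delta\,\|\phi(\cdot,\lambda)\|_{L^2(p_\lambda)} .$$
Integrating over the intervals $[\lambda_{k-1},\lambda_k]$ and summing, every exact particle flow satisfies
$$\int_0^1\|\phi(\cdot,\lambda)\|_{L^2(p_\lambda)}\,d\lambda\ge\frac{\kappa\,e^{-K/2}}{5\delta}.$$
Since $\kappa$ does not depend on $\delta$, and $\delta$ is arbitrary, the claim follows. ∎
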